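# On the Divergence of Regularized Gaussian Belief Propagation on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation with nodes of arbitrary size (GaBP-m) approximates the marginals of blocks of Gaussian variables. Kamper et al. (2020) showed that its node-regularized version (sGaBP-m) converges on every model once the regularization parameter $\lambda$ is large enough. We ask whether regularization can also destroy convergence. It can, even on trees, where GaBP-m is exact. The sets of $\lambda$ at which sGaBP-m diverges on a tree are precisely the finite unions of compact intervals in $(0,\infty)$, and all of them occur on a star with five nodes. We determine the closure of the set of unstable eigenvalues over all tree models, and deduce that the supremum of the growth factor per iteration is exactly $\sqrt2$. On loopy graphs this factor is unbounded, even among univariate models on which the unregularized algorithm converges. Finally, no fixed linear rule for centering the regularization is stable on all trees, with or without message damping. On chains we characterize the stable rules and obtain a simple repair of sGaBP-m.

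**Keywords:** belief propagation, Gaussian distributions, node regularization, divergence, Schur multipliers

## 1. Introduction

Consider a Gaussian vector with precision matrix $\mathbf S$ and potential vector $\mathbf b$, split into subvectors whose marginals are required. Gaussian belief propagation (GaBP) treats univariate subvectors by passing messages on a Markov graph (MG). It is exact on trees, and it converges on loopy graphs under diagonal dominance (Weiss and Freeman, 2001) or walk-summability (Malioutov et al., 2006). The version with nodes of arbitrary size, GaBP-m, converges under preconditioned walk-summability (Kamper et al., 2019).

Node regularization (Kamper et al., 2018, 2020) gives each node a quadratic penalty of weight $\lambda$, centered at its previous posterior mean. The resulting algorithm, sGaBP-m, converges to the exact means for all sufficiently large $\lambda$. This suggests that $\lambda$ only has to exceed a threshold, and that too large a value costs nothing but time. We ask whether that is so: *if sGaBP-m converges for one value of $\lambda$, must it converge for every larger value?*

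Related methods point to a positive answer. Damping the mean messages moves each eigenvalue of their update along the segment toward 1, so it preserves convergence (see Su and Wu, 2015). The double-loop method of Johnson et al. (2009), with exact inner solves, converges for every amount of diagonal loading. Su and Wu (2015) and Watanabe (2026, Section 8.7) discuss loopy models that no damping can rescue, but ordinary GaBP fails on these too. We know of no earlier example in which node regularization causes the failure.

We show that the answer is negative already on trees, and we determine how far it fails. There the set of bad values of $\lambda$ can be any finite union of compact intervals (Theorem 1), and the worst growth factor is $\sqrt2$ (Theorem 2). With loops the growth factor is unbounded (Theorem 3). Changing the center of the penalty removes the problem on chains, but no fixed linear choice removes it on all trees (Theorem 4).

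The cause is delay. On a tree, sGaBP-m is the outer iteration of Johnson et al. (2009), with the influence of one node on another delayed by their distance. Chazan and Miranker (1969) showed that freely chosen delays can destabilize a linear iteration. Here the graph fixes the delays, which leads to the kernel $w^{d(i,j)}$ studied by Pytlik and Szwarc (1986) and Haagerup et al. (2010). We borrow their factorization of this kernel.

The paper is organized as follows:

1. Section 2. We derive the characteristic equation on a tree and state two approximation lemmas.
2. Section 3. We characterize the sets of $\lambda$ at which divergence occurs.
3. Section 4. We find the worst rate of divergence.
4. Section 5. We determine when a different center prevents divergence.

## 2. Preliminaries

### 2.1. Terminology

A *model* is a positive definite matrix $\mathbf S$ partitioned into blocks $\mathbf S_{ij}$. Its MG links nodes $i\ne j$ when $\mathbf S_{ij}\neq\mathbf 0$, and $\mathcal N_i$ is the neighborhood of $i$. We speak of tree models and chain models according to the MG. A model is *preconditioned walk-summable* if $\mathbf{\Lambda S\Lambda}$ is walk-summable for some positive definite block-diagonal $\mathbf\Lambda$. Strict diagonal dominance of $\mathbf{\Lambda S\Lambda}$ suffices. A prime denotes transposition without conjugation, and $\mathbb D$ is the open unit disc.

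Algorithm 1 of Kamper et al. (2020) starts from zero messages and $\boldsymbol\mu^{(-1)}=\mathbf b$. Its *precision components* are updated by

$$\mathbf P_i^{(n)}=\lambda\mathbf I+\mathbf S_{ii}+\sum_{t\in\mathcal N_i}\mathbf Q_{ti}^{(n)},\quad \mathbf U_{ij}^{(n)}=-\mathbf S_{ji}[\mathbf P_i^{(n)}-\mathbf Q_{ji}^{(n)}]^{-1},\quad \mathbf Q_{ij}^{(n+1)}=\mathbf U_{ij}^{(n)}\mathbf S_{ij}.$$

With $\mathbf h_i^{(n)}=\mathbf b_i+\lambda\boldsymbol\mu_i^{(n-1)}$, its *mean components* are updated by

$$\mathbf v_{ij}^{(n+1)}=\mathbf U_{ij}^{(n)}\Big[\mathbf h_i^{(n)}+\sum_{t\in\mathcal N_i\setminus j}\mathbf v_{ti}^{(n)}\Big],\qquad \mathbf P_i^{(n)}\boldsymbol\mu_i^{(n)}=\mathbf h_i^{(n)}+\sum_{t\in\mathcal N_i}\mathbf v_{ti}^{(n)}.\tag{1}$$

GaBP-m is the case $\lambda=0$. We drop superscripts to denote limits of the precision components. On a tree these are reached in finitely many steps.

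At these limits, (1) is an affine recursion in $(\mathbf v^{(n)},\boldsymbol\mu^{(n-1)})$, with linear update matrix $\mathbf L(\lambda)$. We call it *stable* if $\rho(\mathbf L(\lambda))<1$, which is the convergence criterion used by Kamper et al. (2020). The *divergence set* of a tree model is

$$\mathcal D(\mathbf S)=\{\lambda\ge0:\rho(\mathbf L(\lambda))\ge1\}.$$

### 2.2. Anchor Rules

We call the center of the penalty the *anchor*. To allow other anchors, put $\mathbf h_i^{(n)}=\mathbf b_i+\lambda\mathbf a_i^{(n)}$, where

$$\sum_l\alpha_l\,\mathbf a_i^{(n-l)}=\sum_l\beta_l\,\boldsymbol\mu_i^{(n-l)}.$$

Here $\alpha(z)=\sum\alpha_lz^l$ and $\beta(z)=\sum\beta_lz^l$ are coprime real polynomials with $\alpha_0=1$, $\beta_0\le1$ and $\alpha(1)=\beta(1)$. The last condition preserves the fixed points of sGaBP-m. Node $i$ finds $\boldsymbol\mu_i^{(n)}$ by inverting $\mathbf P_i-\beta_0\lambda\mathbf I$. On a tree this matrix is positive definite, because $\mathbf P_i^{-1}$ is a diagonal block of $(\mathbf S+\lambda\mathbf I)^{-1}$.

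We also allow message damping: $\mathbf v_{ij}^{(n+1)}$ is $\gamma\mathbf v_{ij}^{(n)}$ plus $1-\gamma$ times its value in (1), where $0\le\gamma<1$. We call $(\alpha,\beta,\gamma)$ a *scheme*. It is stable if, with limiting precision components and $\mathbf b=\mathbf 0$, all solutions tend to zero. sGaBP-m is the scheme $(1,z,0)$.

### 2.3. The Characteristic Equation on a Tree

Let $d(i,j)$ be the distance in the tree. For a matrix $\mathbf M$ partitioned by nodes, let $\mathbf M[w]$ have blocks $w^{d(i,j)}\mathbf M_{ij}$. Set

$$\mathbf K=\lambda(\mathbf S+\lambda\mathbf I)^{-1},\qquad w(z)=\frac{(1-\gamma)z}{1-\gamma z},\qquad \chi_{\mathbf M}(z)=\det\big(\alpha(z)\mathbf I-\beta(z)\mathbf M[w(z)]\big).$$

Note that $\mathbf 0\preceq\mathbf K\prec\mathbf I$ and that $w(z)$ maps $\mathbb D$ into itself.

**Lemma 1** *A scheme is stable on a tree model if, and only if, $\chi_{\mathbf K}$ has no zero with $|z|\le1$. For sGaBP-m, a number $\zeta\ne0$ is an eigenvalue of $\mathbf L(\lambda)$ if, and only if, it is an eigenvalue of $\mathbf K[1/\zeta]$.*

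**Proof** The equations $\mathbf v_{ij}=w\mathbf U_{ij}[\mathbf h_i+\sum_{t\ne j}\mathbf v_{ti}]$ have a unique solution, found by working inward from the leaves. The corresponding means are $\boldsymbol\mu=\mathbf C[w]\mathbf h$, with $\mathbf C$ independent of $w$. At $w=1$ this is exact belief propagation for $\mathbf S+\lambda\mathbf I$, so $\mathbf C=(\mathbf S+\lambda\mathbf I)^{-1}$.

A solution of the homogeneous recursion proportional to $z^{-n}$ satisfies these equations with $w=w(z)$ and $\mathbf h=\lambda\mathbf a$, together with $\alpha(z)\mathbf a=\beta(z)\boldsymbol\mu$. A nonzero solution therefore exists exactly when $\chi_{\mathbf K}(z)=0$. Finally, $\chi_{\mathbf K}(0)\neq0$ since $\beta_0\le1$. ∎

**Corollary 1** *A tree model with univariate nodes has an empty divergence set.*

**Proof** Change the signs of variables so that the off-diagonal entries of $\mathbf S$ are nonpositive. Then $\mathbf K$ has nonnegative entries, and $\rho(\mathbf K[z])\le\rho(\mathbf K)<1$ for $|z|\le1$. ∎

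If $[c_{ij}]$ is positive semidefinite with constant diagonal $c$, then

$$\mathbf 0\preceq[c_{ij}\mathbf K_{ij}]\preceq c\|\mathbf K\|\,\mathbf I.\tag{2}$$

This is the Schur product theorem applied to $\mathbf K$ and to $\|\mathbf K\|\mathbf I-\mathbf K$.

### 2.4. Two Approximation Lemmas

The inverse of $\mathbf K$ must have the sparsity pattern of the tree. The next lemma shows that large nodes make this restriction immaterial.

**Lemma 2** *Fix a scheme and a tree with $p$ nodes. Let $\mathbf M:p\times p$ be real with $\mathbf 0\preceq\mathbf M\prec\mathbf I$, and suppose that $\chi_{\mathbf M}$ has a zero in an open set $O\subset\mathbb D$. Then $\chi_{\mathbf K}$ has a zero in $O$ for some preconditioned walk-summable model on this tree, with $\lambda=1$.*

**Proof** Suppose that $\mathbf\Delta\succeq\mathbf 0$ has the column space of $\mathbf E$ as its kernel, and that $\mathbf A_\epsilon\to\mathbf A$ with $\mathbf E'\mathbf{AE}=\mathbf I$. Block inversion gives

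$$(\epsilon^{-1}\mathbf\Delta+\mathbf A_\epsilon)^{-1}\to\mathbf{EE}'\quad\text{as }\epsilon\downarrow0.\tag{3}$$

Write $\mathbf M=\mathbf{BB}'$ with $\mathbf B'\mathbf B:p\times p$ diagonal, and let $\mathbf u_i'$ be row $i$ of $\mathbf B$. Give each node $p$ variables, and let $\mathbf\Delta$ be the Kronecker product of the Laplacian of the tree with $\mathbf I_p$. Define

$$\tilde{\mathbf S}=\epsilon^{-1}\mathbf\Delta+\epsilon\mathbf I+\tfrac1p\mathbf I_p\otimes(\mathbf I_p-\mathbf B'\mathbf B),\quad \mathbf\Gamma=\operatorname{diag}(\mathbf u_i\mathbf u_i'+\epsilon\mathbf I_p),\quad \mathbf S=\mathbf\Gamma^{-1/2}\tilde{\mathbf S}\mathbf\Gamma^{-1/2}.$$

The matrix $\tilde{\mathbf S}$ is strictly diagonally dominant, so $\mathbf S$ is preconditioned walk-summable. At $\lambda=1$ we have $\mathbf K=\mathbf\Gamma^{1/2}(\tilde{\mathbf S}+\mathbf\Gamma)^{-1}\mathbf\Gamma^{1/2}$.

Choose unit vectors $\hat{\mathbf u}_i$ with $\mathbf u_i=\|\mathbf u_i\|\hat{\mathbf u}_i$. By (3) with $\mathbf E=\mathbf 1\otimes\mathbf I_p$, we obtain $\mathbf K_{ij}\to M_{ij}\hat{\mathbf u}_i\hat{\mathbf u}_j'$. Hence $\chi_{\mathbf K}\to\alpha^{p^2-p}\chi_{\mathbf M}$ uniformly on the closed disc. The limit is nonzero at $z=1$, and Hurwitz's theorem applies. ∎

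The second lemma is a parametric form of the results of Schmidt and Spitzer (1960) and Hirschman (1967) on Toeplitz spectra. It is proved in Appendix A.

**Lemma 3** *Let $G(z,t)=\sum_lG_l(z)t^l$ be a finite sum, where the $G_l=G_{-l}$ are rational with no poles in $|z|\le1$. Suppose that $G(1,t)\ne0$ for $|t|=1$, and that $G(z_0,1)=0$ with $z_0\in\mathbb D$. Then each neighborhood of $z_0$ contains a zero of $\det[G_{i-j}(z)]_{i,j=1}^H$ for all large $H$.*

## 3. Divergence of sGaBP-m

This section has three parts:

- Section 3.1. We solve a family of models with seven variables.
- Section 3.2. We use it to characterize all divergence sets.
- Section 3.3. We extend the failure to all but finitely many connected graphs.

### 3.1. A Star with Seven Variables

Take a center of size three and four univariate leaves. Let $\mathbf W:4\times3$ have orthonormal columns orthogonal to $\mathbf 1$. For positive $s,g,r$ with $r^2<sg$, set

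$$\mathbf S=\begin{bmatrix}s\mathbf I_3&-r\mathbf W'\\-r\mathbf W&g\mathbf I_4\end{bmatrix},\quad D=(\lambda+s)(\lambda+g)-r^2,\quad \kappa=\frac{\lambda(\lambda+s)}D,\quad m=\frac\lambda{\lambda+g}.$$

**Proposition 1** *For this model, $\lambda\in\mathcal D(\mathbf S)$ if, and only if,*

$$(\kappa-m)(3\kappa-m)\ge\tfrac83.\tag{4}$$

*If (4) holds and $\mathbf b=(\mathbf 0',\mathbf 1')'$, then the posterior means do not converge to $\mathbf S^{-1}\mathbf b$, or to any other limit, from the prescribed initialization.*

**Proof** The case $\lambda=0$ is clear, so let $\lambda>0$. The leaf block of $\mathbf K$ is $\kappa\mathbf{WW}'+m\mathbf{11}'/4$. Its diagonal entries equal $c_1=(3\kappa+m)/4$. Put $c_2=c_1-m$, so that $0<c_2<c_1<\kappa<1$.

The vector $(\mathbf 0',\mathbf 1')'$ is an eigenvector of $\mathbf K[z]$ with eigenvalue $c_1-c_2z^2$. On its orthogonal complement, $\mathbf K[z]$ consists of three copies of

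$$\begin{bmatrix}\lambda(\lambda+g)/D&z\lambda r/D\\ z\lambda r/D&c_1+(\kappa-c_1)z^2\end{bmatrix}.$$

For $|z|\le1$, this matrix is dominated entrywise by its value at $z=1$, whose spectral radius is less than one. By Lemma 1, instability means that $\zeta^3-c_1\zeta^2+c_2$ has a root with $|\zeta|\ge1$.

All real roots of this cubic lie in $(-1,1)$, and exactly one of them, $-x$, is negative. The other two roots have product $c_2/x$, so instability is equivalent to $x\le c_2$. Since $x^3+c_1x^2=c_2$, this says that $c_2(c_1+c_2)\ge1$, which is (4).

For the given $\mathbf b$, the mean of the center stays zero and the leaves share a mean $1/g+e_n$. The updates give $e_0=me_{-1}$, and

$$e_n=c_1e_{n-1}-c_2e_{n-3}\qquad(n\ge2).$$

Under (4), convergence would force $e_n=C(-x)^n$ for all $n\ge-1$, and $m>0$ then gives $C=0$. At iteration 1, however, each leaf receives a zero mean message and a strictly negative precision message. Hence $e_0=0$ implies $e_1\ne0$, a contradiction. ∎

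For example, take $s=5001$, $g=50$ and $r=500$. At $\lambda=1$ we have $\kappa=5002/5102$ and $m=1/51$, and the left side of (4) exceeds $2.8$. Thus GaBP-m is exact after two rounds of messages, while sGaBP-m with $\lambda=1$ diverges. To two decimals, the divergence set is $[0.21,\,3.56]$.

### 3.2. All Divergence Sets

In the following theorem, intervals may be single points and the union may be empty.

**Theorem 1** *A set is the divergence set of a tree model if, and only if, it is a finite union of compact intervals in $(0,\infty)$. Every such set occurs on the star with five nodes, with a potential vector for which sGaBP-m, from its prescribed initialization, fails to converge at exactly these $\lambda$.*

**Proof** On a tree, the entries of $\mathbf L(\lambda)$ are rational functions without poles in $[0,\infty)$. Hence $\mathcal D(\mathbf S)$ is closed and semialgebraic, and so is a finite union of closed intervals. It omits $0$ by Lemma 1.

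It is bounded by the result of Kamper et al. (2020), which on a tree has a short proof. We have $\mathbf K[z]=\mathbf I-\mathbf S[z]/\lambda+O(\lambda^{-2})$ uniformly for $|z|\le1$. An eigenvalue with $|\zeta|\ge1$ would satisfy $\zeta=1+O(\lambda^{-1})$. Then $\mathbf K[1/\zeta]=\mathbf I-\mathbf S/\lambda+O(\lambda^{-2})$, which has norm less than one for large $\lambda$.

For the converse, write (4) as

$$\Phi(\lambda):=8(\lambda+g)^2D^2-3r^2\lambda^2(3r^2+2D)\le0.$$

The polynomial $\Phi$ has degree six. Its coefficients of $\lambda^0,\lambda^1,\lambda^5,\lambda^6$ are positive, and that of $\lambda^4$ is at least $8(s+g)^2-6r^2>0$. By Descartes' rule, $\Phi$ has at most two positive roots, counted with multiplicity. The divergence set of the star is therefore empty or an interval $[\lambda_-,\lambda_+]$.

We claim that $\lambda_+/\lambda_-$ takes every value in $[1,\infty)$. Let $g=1$, $r^2=s-1$ and $s\to\infty$. Then $\kappa\to1$ for each $\lambda>0$, while $(1-m)(3-m)>8/3$ for $\lambda\le1/20$. So the ratio can be arbitrarily large.

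Now fix $s$ and decrease $r$. The left side of (4) decreases, so the intervals are nested, and they are empty for small $r$. Their endpoints are the positive roots of $\Phi$ and move continuously. At the least $r$ giving a nonempty interval we have $\Phi\ge0$ on $(0,\infty)$, so the endpoints coincide. This proves the claim.

Since $\mathcal D(t\mathbf S)=t\mathcal D(\mathbf S)$ for $t>0$, every compact interval in $(0,\infty)$ occurs. Finally, place finitely many independent models of this kind on the same star. The updates decouple, the divergence set is the union, and Proposition 1 supplies the potential vector. ∎

### 3.3. Chains and Other Graphs

Corollary 1 fails after the smallest possible enlargement of the nodes. The following proposition is proved in Appendix B.

**Proposition 2** *For every sufficiently large $\ell$, there is a chain model with $2\ell+1$ nodes, one bivariate and the rest univariate, on which sGaBP-m is unstable at $\lambda=1$.*

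**Corollary 2** *All but finitely many connected graphs are the MG of a model on which GaBP-m is exact after finitely many iterations, while sGaBP-m is unstable at $\lambda=1$.*

**Proof** A sufficiently large connected graph has a node of degree at least four or contains a long path. Put the model of Section 3.1 or Proposition 2 on that subgraph. Give each remaining edge its own independent pair of coupled variables. The updates decouple into those of tree models. ∎

## 4. The Rate of Divergence

For $w\in\mathbb D$, define

$$N(w)=\frac{|1-w^2|}{1-|w|^2},\qquad \Omega(w)=\{\omega\in\mathbb C:|\omega|+|\omega-1|<N(w)\}.$$

If $w$ is not real, then $N(w)>1$ and $\Omega(w)$ is the interior of an ellipse with foci $0$ and $1$. If $w$ is real, $\Omega(w)$ is empty. Haagerup et al. (2010, Theorem 0.3) showed that $N(w)$ is the Schur multiplier norm of $w^{d(i,j)}$ on the tree of infinite degree. Stability requires more than a norm: we must locate the eigenvalues of $\mathbf K[w]$ and show that the location is sharp.

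Both steps use the vector $\mathbf x=\sqrt{1-w^2}\,(1,w,w^2,\dots)'$, for which $\mathbf x'\mathbf x=1$ and $\|\mathbf x\|^2=N(w)$.

### 4.1. An Enclosing Ellipse

**Lemma 4** *For a tree model and non-real $w\in\mathbb D$, the eigenvalues of $\mathbf K[w]$ lie in $\Omega(w)$. For $w\in[-1,1]$, they lie in $[0,1)$.*

**Proof** Fix $w\in\mathbb D$ and a real $\theta$, and write $N=N(w)$. The real symmetric operator $\mathbf R=\operatorname{Re}(e^{-\mathrm i\theta}\mathbf{xx}')$ has rank at most two, with $\operatorname{tr}\mathbf R=\cos\theta$ and $\operatorname{tr}\mathbf R^2=(N^2+\cos2\theta)/2$. Its nonzero eigenvalues are therefore among

$$\nu_\pm(\theta)=\tfrac12\Big(\cos\theta\pm\sqrt{N^2-\sin^2\theta}\Big),\qquad \nu_-\le0\le\nu_+.$$

Thus $\mathbf R=\mathbf f^+\mathbf f^{+\prime}-\mathbf f^-\mathbf f^{-\prime}$ for real sequences with $\|\mathbf f^\pm\|^2=|\nu_\pm|$.

We now use the factorization of Haagerup et al. (2010). Attach an infinite ray to the tree, and let $\tau^n(i)$ be the node $n$ steps from $i$ toward the end of the ray. With orthonormal vectors $\mathbf e_j$ indexed by the nodes, set $\boldsymbol\phi_i^\pm=\sum_{n\ge0}f_n^\pm\mathbf e_{\tau^n(i)}$. The paths from $i$ and $j$ merge after $l$ and $l'$ steps, where $l+l'=d(i,j)$. Hence

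$$\langle\boldsymbol\phi_i^+,\boldsymbol\phi_j^+\rangle-\langle\boldsymbol\phi_i^-,\boldsymbol\phi_j^-\rangle=\sum_{n\ge0}R_{l+n,\,l'+n}=\operatorname{Re}\big(e^{-\mathrm i\theta}w^{d(i,j)}\big).$$

By (2), the Hermitian part of $e^{-\mathrm i\theta}\mathbf K[w]$ is at most $\nu_+(\theta)\|\mathbf K\|\mathbf I$. For non-real $w$, the function $\nu_+$ is positive and is the support function of $\Omega(w)$. Since $\|\mathbf K\|<1$, the first claim follows.

For real $w$, take $\theta=0$. Then $\nu_-=0$, so $[w^{d(i,j)}]$ is positive semidefinite. This extends to $w=\pm1$ by continuity, and (2) gives the second claim. ∎

### 4.2. Sharpness of the Ellipse

**Lemma 5** *Fix a scheme, and let $z_0\in\mathbb D$ satisfy $\alpha(z_0)/\beta(z_0)\in\Omega(w(z_0))$. Then every open neighborhood $O\subset\mathbb D$ of $z_0$ contains a zero of $\chi_{\mathbf K}$ for some preconditioned walk-summable tree model with $\lambda=1$.*

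**Proof** *Step 1: a polynomial.* At $w_0=w(z_0)$, the real and imaginary parts of $\mathbf x$ are orthogonal, with squared norms $(N\pm1)/2$. As $\mathbf f$ ranges over real sequences of norm less than one, $\xi=\mathbf f'\mathbf x$ therefore fills the region

$$|\xi-1|+|\xi+1|<\sqrt{2(N+1)}.$$

Finitely supported sequences give a dense convex subset of this region, and hence all of it. Squaring the inequality shows that it is equivalent to $\xi^2\in\Omega(w_0)$. So there is a real polynomial $f(w)=\sum f_lw^l$ with $\|\mathbf f\|<1$ and

$$(1-w_0^2)f(w_0)^2=\alpha(z_0)/\beta(z_0).$$

*Step 2: a Toeplitz matrix.* Write $w=w(z)$. Let $\mathbf F$ have entries $F_{lh}=f_{l-h}w^{l-h}$ for $0\le l\le H+\deg f$ and $1\le h\le H$, where $F_{lh}=0$ for $l<h$. Then $\alpha\mathbf I-\beta(1-w^2)\mathbf F'\mathbf F$ is a symmetric Toeplitz matrix with symbol

$$G(z,t)=\alpha(z)-\beta(z)(1-w^2)f(wt)f(w/t).$$

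We have $G(z_0,1)=0$ and $G(1,t)=\alpha(1)\ne0$. By Lemma 3, we can fix $H$ so that its determinant has a zero in $O$. The same then holds for

$$\det\big(\alpha\mathbf I-\beta(1-w^2)\mathbf{FF}'\big),\tag{5}$$

which is that determinant times a power of $\alpha$. Note that (5) is nonzero at $z=1$.

*Step 3: a tree.* Take the complete $q$-ary tree with levels $0,\dots,H+\deg f$. For a node $c$ at level $h\in\{1,\dots,H\}$, let $\mathbf y_c$ equal $f_nq^{-n/2}$ at each descendant $n\ge0$ levels below $c$, and zero elsewhere. Collect these vectors as the columns of $\mathbf Y_h$, so that $\mathbf Y_h'\mathbf Y_h=\|\mathbf f\|^2\mathbf I$. Let $\mathbf C_h$ be the projection on level $h$ that subtracts the average of each group of siblings. (This centering also appears in Haagerup et al., 2010.) Define

$$\mathbf M=\sum_{h=1}^H\mathbf Y_h\mathbf C_h\mathbf Y_h'.$$

For $h<k$, each column of $\mathbf Y_k'\mathbf Y_h$ is constant on groups of siblings, so $\mathbf C_k\mathbf Y_k'\mathbf Y_h=\mathbf 0$. The summands thus have orthogonal ranges, and $\mathbf 0\preceq\mathbf M\preceq\|\mathbf f\|^2\mathbf I\prec\mathbf I$.

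The matrix $\mathbf M[w]$ commutes with the automorphisms of the rooted tree, so it preserves the vectors that are constant on levels. In the basis of normalized level indicators, summand $h$ contributes to entry $(l,l')$ the amount

$$f_{l-h}f_{l'-h}\;q^{-h}\sum_{c,c'}(\mathbf C_h)_{cc'}\,\mathbb E\,w^{d(i,j)}.$$

Here $i$ and $j$ are independent uniform descendants of $c$ and $c'$ at levels $l$ and $l'$.

If $c=c'$, then $d(i,j)=l+l'-2h$ with probability at least $1-1/q$. If $c$ and $c'$ are distinct siblings, then $d(i,j)=l+l'-2h+2$. Each row of $\mathbf C_h$ has diagonal entry $1-1/q$ and sum zero. As $q\to\infty$, the contribution therefore tends to $(1-w^2)F_{lh}F_{l'h}$, uniformly on the disc.

The restriction of $\mathbf M[w]$ thus tends to $(1-w^2)\mathbf{FF}'$. By (5) and Hurwitz's theorem, $\chi_{\mathbf M}$ has a zero in $O$ for large $q$. Lemma 2 completes the proof. ∎

### 4.3. The Worst Case on Trees

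**Theorem 2** *Let*

$$\mathcal Z=\big\{\zeta:\ |\zeta|\ge1,\ \ (|\zeta|^2-1)(|\zeta|+|\zeta-1|)<|\zeta^2-1|\big\}.$$

*For every tree model and every $\lambda\ge0$, the eigenvalues of $\mathbf L(\lambda)$ of modulus at least one lie in $\mathcal Z$. Such eigenvalues are dense in $\mathcal Z$, even if we allow only preconditioned walk-summable models and $\lambda=1$. Moreover,*

$$\sup\rho(\mathbf L(\lambda))=\sqrt2,$$

*where the supremum is over all tree models and all $\lambda\ge0$, and it is not attained.*

**Proof** Lemmas 1 and 4 exclude real eigenvalues with $|\zeta|\ge1$. Every non-real point of the unit circle belongs to $\mathcal Z$. For $|\zeta|>1$, membership of $\mathcal Z$ means that $\zeta\in\Omega(1/\zeta)$. The inclusion now follows from Lemma 4, and the density from Lemma 5.

Suppose that $R=|\zeta|\ge\sqrt2$, and put $x=|\zeta-1|$ and $y=|\zeta+1|$. Then $x^2+y^2=2R^2+2\le3R^2$. The AM–GM inequality for $x^2,\,y^2/2,\,y^2/2$ gives $xy^2\le2R^3$. Since $y\le1+y^2/4$,

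$$|\zeta^2-1|=xy\le x+\tfrac12R^3\le(R^2-1)(x+R).$$

So $\zeta\notin\mathcal Z$. On the line $\operatorname{Re}\zeta=1/2$, the defining inequality becomes $2(R^2-1)<\sqrt{R^2+2}$, which holds for $1\le R<\sqrt2$. Hence $\mathcal Z$ has the limit points $(1\pm\mathrm i\sqrt7)/2$, of modulus $\sqrt2$. ∎

### 4.4. Loopy Graphs

Neither Corollary 1 nor the bound $\sqrt2$ extends to graphs with loops. In particular, the univariate algorithm of Kamper et al. (2018) can also be destabilized by its regularization. The proof is in Appendix C.

**Theorem 3** *For every $R>1$, there is a model with univariate nodes whose precision components converge at $\lambda=0$ and $\lambda=1$, and for which $\rho(\mathbf L(0))<1/R$ and $\rho(\mathbf L(1))>R$.*

## 5. Changing the Anchor

A natural remedy is to move the anchor more slowly. For instance, the single-loop method of Johnson et al. (2009), with step size $s$, has $\alpha=1-(1-s)z$ and $\beta=sz$. The next theorem shows that, with nodes of arbitrary size, no fixed $s$ works even on all chains.

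**Theorem 4**

1. *Every scheme is unstable on some preconditioned walk-summable tree model at $\lambda=1$.*
2. *A scheme with $\gamma=0$ is stable on all chain models for all $\lambda\ge0$ if, and only if,*
$$|2\beta(z)-\alpha(z)|\le|\alpha(z)|\quad\text{for all }|z|\le1.\tag{6}$$
3. *Condition (6) fails whenever the anchor uses only past means, that is, whenever $\beta_0=0$.*

Condition (6) is a form of the A-stability criterion of Dahlquist (1963). Part 3 corresponds to his theorem that explicit multistep methods are not A-stable.

**Proof** Write $\psi=\alpha/\beta$, so that $\psi(1)=1$.

*Part 1.* Let $z=(1-t^2)e^{\mathrm it}$ with $t\downarrow0$. Then $w(z)=1+\mathrm it/(1-\gamma)+O(t^2)$, so $N(w(z))\to\infty$ while $\psi(z)\to1$. Lemma 5 applies for small $t$.

*Part 2.* Condition (6) says that $\operatorname{Re}\psi\ge1$ on the closed disc wherever $\beta\ne0$. On a chain, with $z=|z|e^{\mathrm i\varphi}$,

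$$\operatorname{Re}z^{d(i,j)}=|z|^{|i-j|}\cos((i-j)\varphi).$$

This is an entrywise product of two correlation matrices. By (2), every eigenvalue of $\mathbf K[z]$ has real part less than one. Since $\alpha$ and $\beta$ have no common zero, (6) implies stability.

Conversely, assume stability on all chains, and let $\Sigma=\{0<\operatorname{Re}\omega<1\}$. We first show that $\psi$ omits $\Sigma$ on the unit circle. Otherwise $\psi(z_0)\in\Sigma$ for some non-real $z_0=e^{\mathrm i\varphi}$.

Let $\mathcal F$ be the convex set of real polynomials $F$ with $0<\operatorname{Re}F<1$ on the circle. It contains the constants in $(0,1)$. Since $|\sum_{l\le n}\sin(l\theta)/l|<2$ for all $n$ and $\theta$, it also contains

$$\frac12\pm\frac14\sum_{l=1}^n\frac{\sin l\varphi}{l}\,z^l.$$

At $z_0$, the imaginary parts of these polynomials tend to $\pm\infty$. By convexity, the values $F(z_0)$ cover $\Sigma$.

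Choose three members of $\mathcal F$ whose values at $z_0$ form a triangle with $\psi(z_0)$ in its interior. The same holds at a nearby $z_1\in\mathbb D$, so some $F\in\mathcal F$ has $F(z_1)=\psi(z_1)$. Let $\mathbf M$ be the $H\times H$ Toeplitz matrix with symbol $\operatorname{Re}F$, indexed by a chain. Then $\mathbf 0\prec\mathbf M\prec\mathbf I$, and $\chi_{\mathbf M}$ is the Toeplitz determinant with symbol

$$G(z,t)=\alpha(z)-\tfrac12\beta(z)\big(F(zt)+F(z/t)\big).$$

Here $G(z_1,1)=0$ and $G(1,t)=\alpha(1)(1-\operatorname{Re}F(t))\ne0$. Lemmas 3 and 2 produce an unstable chain model, a contradiction.

For $\omega\in\Sigma$, the polynomial $\alpha-\omega\beta$ therefore has no zeros on the circle, and its number of zeros in $\mathbb D$ does not depend on $\omega$. At $\omega=1/2$ this number is zero, by stability of the one-variable model $S=\lambda=1$. Hence $\psi$ omits $\Sigma$ on the closed disc. Connectedness and $\psi(1)=1$ give $\operatorname{Re}\psi\ge1$.

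*Part 3.* Under (6), $\alpha$ has no zero in the closed disc, and $|2\beta/\alpha-1|\le1$ there. If $\beta_0=0$, the bound is attained at $z=0$. The maximum principle then forces $\beta=0$, contrary to $\beta(1)=\alpha(1)\ne0$. ∎

Averaging the current and previous means repairs sGaBP-m on chains, and it keeps the guarantee of stability under large regularization. Each node simply solves

$$\big(\mathbf P_i^{(n)}-\tfrac\lambda2\mathbf I\big)\boldsymbol\mu_i^{(n)}=\mathbf b_i+\tfrac\lambda2\boldsymbol\mu_i^{(n-1)}+\sum_{t\in\mathcal N_i}\mathbf v_{ti}^{(n)}\tag{7}$$

and uses the anchor $\frac12(\boldsymbol\mu_i^{(n)}+\boldsymbol\mu_i^{(n-1)})$ in its outgoing messages.

**Corollary 3** *The scheme $(1,(1+z)/2,0)$ is stable on every chain model for all $\lambda\ge0$, and on every model for all sufficiently large $\lambda$.*

**Proof** Condition (6) reads $|z|\le1$, which gives the first claim.

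For large $\lambda$ the precision components converge, with $\lambda\mathbf U_{ij}=-\mathbf S_{ji}+O(\lambda^{-1})$ and hence $\mathbf P_i=\lambda\mathbf I+\mathbf S_{ii}+O(\lambda^{-1})$ (Kamper et al., 2020, Corollary 1 and Lemma 2). Consider a nonzero homogeneous solution proportional to $z^{-n}$ with $|z|\le1$. The message equations give

$$\mathbf v_{ij}=-\tfrac12z(1+z)\mathbf S_{ji}\boldsymbol\mu_i+O(\|\boldsymbol\mu\|/\lambda),$$

so we may take $\|\boldsymbol\mu\|=1$. Equation (7) gives first $z=1+O(\lambda^{-1})$, and then $\frac\lambda2(z-1)\boldsymbol\mu=\mathbf S\boldsymbol\mu+O(\lambda^{-1})$. Taking the inner product with $\boldsymbol\mu$ yields $\operatorname{Re}z>1$ for large $\lambda$, a contradiction. ∎

## 6. Conclusion and Further Research

Sufficient regularization makes sGaBP-m converge, but convergence is not monotone in $\lambda$. On trees we characterized the divergence sets and showed that the worst growth factor is $\sqrt2$. A search for $\lambda$ therefore cannot assume that a successful value may safely be increased. The midpoint anchor removes the problem on chains, while no fixed scheme removes it on all trees.

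These are worst-case results, and the constructions use ill-conditioned matrices. It would be useful to know the least condition number at which a tree model can diverge, and the worst growth factor for a given node size. The stability of adaptive choices of $\lambda$, such as the heuristic of Kamper et al. (2020), is not addressed here.

## Appendix A. Proof of Lemma 3

We use Szegő's limit theorem in the following form (Böttcher and Grudsky, 2005, Chapter 2). If a Laurent polynomial $g$ has no zeros on the unit circle and has winding number zero, then its Toeplitz determinants $T_H$ satisfy

$$H^{-1}\log|T_H|\to\frac1{2\pi}\int_{-\pi}^{\pi}\log|g(e^{\mathrm i\theta})|\,d\theta.$$

Let $T_H(z)$ be the determinant in the lemma. Suppose that, for infinitely many $H$, it has no zero in a disc $O\subset\mathbb D$ around $z_0$. For these $H$, the functions $u_H=H^{-1}\log|T_H|$ are harmonic on $O$ and uniformly bounded above.

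For each $|t|=1$, the function $G(\cdot,t)$ has finitely many zeros. Their union over $t$ is semialgebraic of dimension at most one, and so has area zero. For any other $z\in O$, the symbol has no zeros on the circle, and its winding number is zero because $G(z,t)=G(z,1/t)$. Thus, almost everywhere in $O$,

$$u_H(z)\to u(z):=\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(z,e^{\mathrm i\theta})|\,d\theta.$$

By Harnack's theorem, $u$ agrees almost everywhere with a harmonic function.

By Fubini's theorem, however, the distributional Laplacian of $u$ is the integral over $\theta$ of the counting measures of the zeros of $G(\cdot,e^{\mathrm i\theta})$. By Hurwitz's theorem, $O$ contains such a zero for every small $\theta$. The Laplacian therefore gives $O$ positive mass, a contradiction. ∎

## Appendix B. Proof of Proposition 2

Let $\mathbf c=(\sqrt{5/12},\sqrt{1/6},\sqrt{5/12})'$ and $\mathbf M=\mathbf I_3-\mathbf{cc}'$. Write $\mathbf M=\mathbf{BB}'$, where $\mathbf B'\mathbf B=\mathbf I_2$ and $\mathbf B$ has rows $\mathbf u_-',\mathbf u_0',\mathbf u_+'$.

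Number the nodes $-\ell,\dots,\ell$, with $\mathbf y_0\in\mathbb R^2$ at node $0$ and scalars $y_j$ elsewhere. Let $\mathbf\Delta$ be the matrix of the quadratic form

$$\sum_\pm\Big[(y_{\pm1}-\mathbf u_\pm'\mathbf y_0)^2+\sum_{j=1}^{\ell-1}(y_{\pm(j+1)}-y_{\pm j})^2\Big].$$

Let $\mathbf\Gamma$ be block-diagonal, equal to $\mathbf u_0\mathbf u_0'+\epsilon\mathbf I_2$ at node $0$, to $1$ at nodes $\pm\ell$, and to $\epsilon$ elsewhere. Put $\mathbf S=\mathbf\Gamma^{-1/2}(\epsilon^{-1}\mathbf\Delta+\epsilon\mathbf I)\mathbf\Gamma^{-1/2}$.

The kernel of $\mathbf\Delta$ is parameterized by $\mathbf y_0$. By (3), at $\lambda=1$ the matrix $\mathbf K$ tends to a matrix $\mathbf K_0$ which equals $\mathbf M$ on the two end variables and the direction $\mathbf u_0$ of node $0$, and vanishes on their orthogonal complement.

Among these three directions, consider the vectors with equal entries at the two ends. On them, $\mathbf I-\mathbf K_0[z]$ has trace $1-5u/6$ and determinant $5u/36$, where $u=(1-z^{2\ell})/2$. Hence $\zeta=1/z$ is an eigenvalue of $\mathbf K_0[z]$ if

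$$z^{2\ell}=J(z):=1-\frac2{V(z)},\qquad V(z)=\frac5{36}\Big(\frac7\zeta+\frac1{1-\zeta}\Big).$$

For $z_0=e^{\mathrm i\varphi}$ with $\varphi\ne0$ small, $\operatorname{Re}V(z_0)=\frac5{36}(7\cos\varphi+\frac12)$ lies in $(1,2)$. Thus $0<|J(z_0)|<1$.

Choose $t_\ell$ with $z_0^{2\ell}e^{t_\ell}=J(z_0)$ and $|\operatorname{Im}t_\ell|\le\pi$. Its real part is a negative constant. With $z=z_0e^{t/(2\ell)}$ and $t$ bounded,

$$z^{2\ell}-J(z)=J(z_0)(e^{t-t_\ell}-1)+O(1/\ell).$$

For large $\ell$, Rouché's theorem on a small circle of fixed radius around $t_\ell$ gives a zero with $|z|<1$. So $\det(\mathbf I-z\mathbf K_0[z])$, which equals one at the origin, has a zero in $\mathbb D$. By Hurwitz's theorem, so does $\chi_{\mathbf K}$ for small $\epsilon$. ∎

## Appendix C. Proof of Theorem 3

For large $C$, the function $\exp(Cz^3)+1-z$ has a zero in $|z|<1/R$. To see this, substitute $z=C^{-1/3}u$ and apply Hurwitz's theorem to $\exp(u^3)+1$. Take a Taylor polynomial $\eta(z)=1+\sum_{\ell\ge3}\eta_\ell z^\ell$ of $\exp(Cz^3)$ of high degree. Then $\eta$ has no zero in $|z|\le R$, while $\eta(z)+1-z$ has one in $|z|<1/R$.

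*The model.* For each $\ell\ge3$ with $\eta_\ell>0$, let $\mathbf A_\ell$ be the precision matrix of a Gaussian Markov chain of $\ell-1$ scalar variables, whose two ends have variances $\eta_\ell$ and covariance $-\eta_\ell/2$. Take a hub variable with diagonal entry $1+2\sum\eta_\ell$. For each $\ell$, add $q$ chains with precision matrix $q\mathbf A_\ell$, and link both ends of each to the hub by the entry $1$. The Schur complement at the hub is $\eta(1)>0$, so the model is positive definite. Let $\lambda\in\{0,1\}$.

*Precision components.* Assign the value $-2$ to each precision message leaving the hub, and propagate it along its chain. For large $q$, all denominators are positive, and the message returning to the hub is $-\eta_\ell/q+O(q^{-2})$. The denominators at the hub are then $1+\lambda+O(1/q)\ge1/2$, so its updated messages are at least $-2$.

The precision update is monotone while denominators are positive. The iterates from zero therefore decrease and stay above this assignment, and so they converge. The same estimates hold at the limit.

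*Mean components.* The matrix $\mathbf L(\lambda)$ commutes with permutations of identical chains. It splits into one block in which identical chains carry equal values, and blocks in which their values sum to zero and the hub mean vanishes. Apart from repetitions, the number and sizes of these blocks do not depend on $q$. After the mean messages entering the hub are multiplied by $q$, each block converges as $q\to\infty$.

Consider an eigenvector of a limiting block with eigenvalue $1/z\ne0$. The means of the chain variables vanish, because $P_i^{-1}=O(1/q)$ there. In a zero-sum block the messages leaving the hub vanish too, and then so do all the others. These limits are therefore nilpotent.

In the symmetric block, each message leaving the hub equals $-\mu_0$, where $\mu_0$ is the hub mean. It passes through $\ell-1$ updates and returns, rescaled, as $-\frac12\eta_\ell z^{\ell-1}\mu_0$. Summing over both directions and all $\ell$, the hub equation becomes

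$$\frac{1+\lambda}{z}=\lambda-\sum_{\ell\ge3}\eta_\ell z^{\ell-1},\qquad\text{that is,}\qquad \eta(z)+\lambda(1-z)=0.$$

The nonzero limiting eigenvalues are exactly the reciprocals of the roots of this equation. By the choice of $\eta$ and continuity of eigenvalues, the theorem holds for large $q$. ∎
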